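# Greedy Active Inference for Attractive Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active inference of $N$ binary hidden variables whose posterior is attractive (log-supermodular), as it is for a ferromagnetic Ising prior on any graph observed through memoryless noise. Let $\mathrm{OPT}_k$ be the expected Hamming error of the best adaptive scheme with $k$ labels. We prove that greedy reduction of the sum of marginal entropies, followed by spin-by-spin estimation, reaches any error $r\ge(1+\varepsilon)\mathrm{OPT}_k$ with $O(k^2\varepsilon^{-2}\log^2(eN/r))$ labels. If the treewidth is bounded and every spin can be labeled, as in binary hidden Markov models, $k^2$ improves to $k\log^2N$. The exponent 2 is exact for this rule, already for Ising ferromagnets. Uncertainty sampling and greedy reduction of the Hamming error itself have no comparable guarantee, even on forests. Finally, under an instance of the hypergraph Dense versus Random conjecture, no polynomial-time scheme attains the exponent $1.05$ when the target cannot itself be labeled.

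## 1 Introduction

Hidden variables are usually inferred from noisy observations. Often a few of them can also be measured exactly, at a cost. Active inference asks which ones to measure so that the final estimate makes the fewest errors. The question arises for hidden Markov models (HMMs), images and networks [1–4].

Planning all the labels jointly is tractable on chains but hard in general [5], so they are usually chosen one at a time. One may label the most uncertain variable [6], or the one that promises the largest immediate drop in expected loss [3, 4, 7]. Allahverdyan and Galstyan [1] computed, approximately, the error reduction due to a label in a binary symmetric HMM. They observed that little is known about how such heuristics relate to the error, since the available guarantees concern submodular surrogates [8].

Later guarantees do not close this gap for binary random fields. Those for greedy variance reduction concern Gaussian fields or linear regression [9, 10]. Competitive bounds for general active learning [11–13] lose a factor logarithmic in the number of hypotheses or in the inverse of their smallest probability. For a field of full support on $N$ spins, this factor is at least of order $N$.

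Here we bound the Hamming error of a greedy rule on every attractive binary model, with no condition on the graph, the couplings or the observations. The rule is the log-loss form of expected error reduction, due to Roy and McCallum [7], and it requires pairwise posterior marginals. Up to logarithms, it needs $k^2$ labels to come within a factor $1+\varepsilon$ of any scheme with $k$ labels. For bounded treewidth, when all spins can be labeled, the dependence on $k$ is linear. We show that the square cannot be removed for this rule, and that other standard rules can be exponentially worse. We also give conditional evidence that some polynomial overhead is unavoidable for efficient schemes.

Our main tool is the decision-tree inequality of O'Donnell, Saks, Schramm and Servedio [14], as extended to monotonic measures in percolation theory [15, 16]. The idea of using it to analyze a greedy rule is due to Blanc, Lange and Tan [17, 18]. They treat a single function of independent bits, with additive error or with overhead depending on its total influence. The use of entropy as a potential goes back to Kearns and Mansour [19].

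Section 2 defines the problem and Section 3 the models. Section 4 bounds the value of $k$ labels, and Section 5 deduces the main theorem. Section 6 examines competing heuristics, Section 7 proves the lower bounds, and Section 8 discusses the results and open questions.

## 2 Active inference: the setting

### 2.1 Schemes and their error

Let $X=(X_1,\dots,X_N)\in\{0,1\}^N$ be the hidden spins, and let $p$ be their distribution given all the observations. Spin $i$ has a weight $w_i\ge0$, and $W=\sum_iw_i$. Only spins in a given nonempty set $\mathcal L$ can be labeled. In the *standard setting*, all weights equal 1 and every spin can be labeled.

A *$k$-label scheme* $\pi$ reads at most $k$ spins of $\mathcal L$, adaptively and possibly at random, and outputs an estimate $\hat X$. Its error is
$$\mathrm{err}(\pi)=\sum_i w_i\,\mathbb P(\hat X_i\ne X_i),$$
and $\mathrm{OPT}_k$ is the least such error. The estimator is unrestricted, so this benchmark includes all active maximum a posteriori (MAP) schemes in the sense of [1].

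Without labels, it is best to estimate each spin by its more probable value. The resulting error is
$$R=\sum_iw_ie_i,\qquad e_i=\min\{p(X_i=0),\,p(X_i=1)\}.$$

### 2.2 The greedy scheme

Write $H$ and $I$ for entropy and mutual information, in nats, and put
$$\Phi=\sum_iw_iH(X_i),\qquad g_j=\sum_iw_iI(X_i;X_j),\qquad g=\max_{j\in\mathcal L}g_j .$$
Labeling spin $j$ lowers $\Phi$ by $g_j$ on average.

The *greedy scheme* labels a spin with $g_j=g$, conditions $p$ on the answer, and repeats. Ties are broken arbitrarily. At the end it estimates each spin by its more probable value. We denote its error after $t$ labels by $r_t$. By concavity of $e_i$, this sequence is nonincreasing.

## 3 Attractive models

The distribution $p$ is *attractive* if
$$p(x\vee x')\,p(x\wedge x')\ge p(x)\,p(x')\qquad\text{for all }x,x'.$$
Zero probabilities are allowed. Attractiveness is preserved by conditioning on labels and by taking marginals. It implies the FKG inequality: increasing functions are nonnegatively correlated [20, 21].

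The basic example, written in the variables $\sigma_i=2X_i-1$, is the Ising ferromagnet
$$p(\sigma)\propto\exp\Big[\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big],\qquad J_{ij}\ge0,$$
with fields $h_i$ of either sign. Memoryless observations change only the fields. Thus the posteriors of the usual binary models for images and networks are attractive.

Every binary model on a tree, and in particular every binary HMM, becomes attractive after the two values are exchanged at suitable spins. This exchange affects neither the error nor the greedy scheme.

We use the following known inequality.

**Lemma 1** ([15]; in this form [16, Theorem 2.2]). *Let $p$ be attractive. Let $f\in\{0,1\}$ be the output of a randomized algorithm that reads spin $j$ with probability $\delta_j$. Then for every $i$,*
$$\mathrm{Cov}(f,X_i)\le\sum_j\delta_j\,\mathrm{Cov}(X_i,X_j).$$

The cited theorem covers deterministic algorithms and strictly positive $p$, with any increasing function in place of $X_i$. Randomized algorithms follow by averaging. To allow zeros, flip each spin independently with a small probability. The resulting law is positive and attractive [21], and both sides are continuous in $p$.

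## 4 The value of $k$ labels

The gains of different labels need not be subadditive: a group of labels can be far more informative than its members. This section limits that effect.

### 4.1 Error, covariance and information

If $f$ and $X_i$ were independent, they would differ with probability at least $e_i$. Their dependence lowers this probability by exactly $2\,\mathrm{Cov}(f,X_i)$. Hence Lemma 1 gives
$$e_i-\mathbb P(f\ne X_i)\le2\sum_j\delta_j\,\mathrm{Cov}(X_i,X_j).\tag{1}$$

Next, conditioning on $X_i=b$ changes the mean of $X_j$ by $\pm\mathrm{Cov}(X_i,X_j)/p(X_i=b)$. Pinsker's inequality, averaged over $b$, yields
$$I(X_i;X_j)\ge\frac{2\,\mathrm{Cov}(X_i,X_j)^2}{\mathrm{Var}\,X_i}\ge\frac{2\,\mathrm{Cov}(X_i,X_j)^2}{e_i}.$$
Spins with $e_i=0$ have zero covariances and can be ignored.

For a set $C$ of spins, put $R_C=\sum_{i\in C}w_ie_i$. By the Cauchy–Schwarz inequality, every $j\in\mathcal L$ satisfies
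$$\sum_{i\in C}w_i\,\mathrm{Cov}(X_i,X_j)\le\sqrt{R_C\,g/2}.\tag{2}$$

### 4.2 Arbitrary graphs

**Lemma 2.** *If $p$ is attractive, every $k$-label scheme satisfies*
$$R-\mathrm{err}(\pi)\le\sqrt{2k^2Rg}.$$

*Proof.* Apply (1) to $f=\hat X_i$, multiply by $w_i$ and sum over $i$. Then use (2) with $C$ the set of all spins, together with $\sum_j\delta_j\le k$. ∎

### 4.3 Chains, trees and bounded treewidth

One factor $k$ in Lemma 2 arises because all the labels may bear on the same spin. Small separators prevent this.

**Lemma 3.** *Let $p$ be attractive and factorize over the cliques of a graph of treewidth $\omega$. Suppose that every spin can be labeled, and put $L=\lfloor\log_2N\rfloor+1$. Then every $k$-label scheme satisfies*
$$R-\mathrm{err}(\pi)\le\sqrt{2k(\omega+1)^2L^2Rg}.$$

*Proof.* Every nonempty set $C$ of spins has a nonempty subset $B(C)$, of size at most $\omega+1$, such that each component of $C\setminus B(C)$ has at most $|C|/2$ spins [22]. Start with the set of all spins and split recursively into these components. Call the sets obtained *clusters*.

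Each spin lies in at most $L$ clusters. Let $\delta_C$ be the probability that $\pi$ labels some spin of the cluster $C$. Then
$$\sum_C\delta_C\le kL,\qquad\sum_CR_C\le LR.\tag{3}$$

Fix a spin $i$. Let $C_1\supset\dots\supset C_l$ be the clusters containing it, and write $B_d=B(C_d)$, so that $i\in B_l$. Let $D$ be the number of these clusters in which $\pi$ labels a spin.

For $d<l$, the event $\{D=d,\ \hat X_i=b\}$ is determined by the randomness of $\pi$ and the spins outside $C_{d+1}$. All outside neighbors of $C_{d+1}$ lie in $B_1\cup\dots\cup B_d$, while $B_{d+1},\dots,B_l$ lie inside it. By the Markov property,
$$\mathbb P(D=d,\ \hat X_i=b\mid X_{B_1},\dots,X_{B_l})$$
therefore depends only on $X_{B_1},\dots,X_{B_d}$. For $d=l$ this is trivially true.

These probabilities define a randomized algorithm that reads $B_1,B_2,\dots$ in order, stops after $d$ blocks and outputs $b$. Its output has the same joint law with $X_i$ as $\hat X_i$ has. It reads $B_d$ with probability $\mathbb P(D\ge d)=\delta_{C_d}$. Applying (1) to this algorithm gives
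$$e_i-\mathbb P(\hat X_i\ne X_i)\le2\sum_{C\ni i}\delta_C\sum_{j\in B(C)}\mathrm{Cov}(X_i,X_j).$$

Now multiply by $w_i$, sum over $i$, and use (2):
$$R-\mathrm{err}(\pi)\le(\omega+1)\sqrt{2g}\,\sum_C\delta_C\sqrt{R_C}.$$
The Cauchy–Schwarz inequality, $\delta_C^2\le\delta_C$ and (3) complete the proof. ∎

## 5 Error of the greedy scheme

**Theorem 1.** *Let $p$ be attractive, $k\ge1$ and $0<\varepsilon\le1$. Let $0<r\le W$ satisfy $r\ge(1+\varepsilon)\mathrm{OPT}_k$. Then $r_m\le r$ whenever*
$$m\ge\frac{8K}{\varepsilon^2}\,\ln^2\frac{eW}{r}.$$
*Here one can always take $K=k^2$. Under the assumptions of Lemma 3, one can take $K=k(\omega+1)^2L^2$.*

*Proof.* Let $\pi^*$ be an optimal $k$-label scheme. Let $a$ denote the first $t$ answers received by the greedy scheme, and let $R(a),\Phi(a),g(a)$ refer to the posterior given $a$. This posterior is attractive and factorizes over the same graph as $p$.

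Run $\pi^*$ without telling it $a$, and let $O(a)$ be its conditional error given $a$. Then $\mathbb E\,O(a)=\mathrm{OPT}_k$. Since $\pi^*$ is a $k$-label scheme for the posterior as well, Lemma 2 or Lemma 3 gives
$$R(a)-O(a)\le\sqrt{2K\,R(a)\,g(a)}.$$

Put $\Phi_t=\mathbb E\,\Phi(a)$. By the greedy choice, $\mathbb E\,g(a)=\Phi_t-\Phi_{t+1}$. Taking expectations and using Cauchy–Schwarz, we obtain
$$r_t-\mathrm{OPT}_k\le\sqrt{2K\,r_t\,(\Phi_t-\Phi_{t+1})}.\tag{4}$$

Suppose that $r_m>r$. For all $t\le m$ we then have $r_t>r$, and so $r_t-\mathrm{OPT}_k\ge\varepsilon r_t/2$. By (4),
$$\Phi_t-\Phi_{t+1}\ge\frac{\varepsilon^2r_t}{8K}.$$

On $[0,1/2]$, the binary entropy of $x$ lies between $(2\ln2)x$ and $x\ln(e/x)$. With $\Lambda=\ln(eW/r)$, Jensen's inequality gives
$$(2\ln2)\,r_t\le\Phi_t\le r_t\ln(eW/r_t)\le\Lambda r_t .$$
Hence each step multiplies $\Phi_t$ by at most $1-\varepsilon^2/(8K\Lambda)$. Since $\Phi_0\le W\ln2$,
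$$r_m\le\frac W2\exp\Big[-\frac{m\varepsilon^2}{8K\Lambda}\Big]\le\frac W2\,e^{-\Lambda}<r,$$
a contradiction. ∎

The scheme does not need to know $k$, so a single run satisfies the theorem for all budgets at once. If it only finds a spin with $g_j\ge g/2$, the same proof works with twice as many labels.

For any binary HMM in the standard setting, and any observation sequence, Theorem 1 gives the bound
$$O\big(k\,\varepsilon^{-2}\log^2N\,\log^2(eN/r)\big).$$

Attractiveness cannot simply be dropped. Let the only target be the parity of two independent fair spins. Suppose that we may label these two spins, or any of many very noisy copies of the target. Then $\mathrm{OPT}_2=0$. Each of the two spins has zero gain, however, so the greedy scheme spends arbitrarily many labels on the copies.

## 6 Comparison with other heuristics

We consider three other rules, each followed by spin-by-spin estimation.

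- **Maximal uncertainty:** label a spin with the largest $e_i$. This also maximizes the expected reduction of the joint entropy.
- **Randomized uncertainty:** label spin $i$ with probability proportional to $e_i$.
- **Immediate error reduction:** label a spin that minimizes the expected value of $R$ after one label.

### 6.1 A branching pattern

Place variables $U_v$ on the full binary tree of depth $d$. The root equals 1 with probability $1/4$. A child of a 0 is 0, and a child of a 1 is an independent fair bit. This law is attractive.

Let $Z_l$ be the number of ones at depth $l$. It is a critical branching process, with
$$\mathbb EZ_l=\tfrac14,\qquad\mathbb EZ_l^2=\tfrac14\big(1+\tfrac l2\big).$$
By symmetry, every leaf $u$ satisfies
$$\mathbb P(U_u=1)=p_0:=2^{-d}/4,\qquad\mathbb E[Z_d\mid U_u=1]=1+d/2.\tag{5}$$

The ones can be found quickly from the top. Inspect the root, and then both children of every node found to be 1, stopping after $2d^3+1$ inspections. This *exploration* finishes if $S=\sum_{l<d}Z_l\le d^3$. Since $(Z_l)$ is a martingale, $\mathbb E[SZ_d]=\sum_{l<d}\mathbb EZ_l^2\le d^2$. Therefore
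$$\mathbb E[\text{number of leaves equal to 1 that are missed}]\le\mathbb E\big[Z_d\mathbf 1_{S>d^3}\big]\le1/d.\tag{6}$$

### 6.2 Failure of the three rules

**Theorem 2.** *There is $c>0$ such that, for infinitely many $N$, some attractive model on a forest has the following properties in the standard setting, with $k=O(\log^3N)$. Each of the three rules has error at least $c(\log N)\,\mathrm{OPT}_k$ after $\lfloor c\sqrt N/\log^2N\rfloor$ labels. The greedy scheme reaches error $2\,\mathrm{OPT}_k$ with $O(\log^7N)$ labels.*

*Proof.* Take $d$ large. Replace each leaf of the branching pattern by $B=2^d$ identical spins, and add $\lfloor B/d\rfloor$ isolated fair spins. Then $N\sim4^d$.

Let $k=2d^3+1$. By (6), exploration gives $\mathrm{OPT}_k=O(B/d)$. The isolated spins ensure that $\mathrm{OPT}_k\ge1$, so the claim about the greedy scheme follows from Theorem 1. It remains to show that each of the three rules has error at least $B/6$ after $\lfloor B/d^2\rfloor$ labels.

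*Maximal uncertainty.* All tree spins have $e_i\le1/4$, so the isolated spins are labeled first. Meanwhile the leaves contribute the error $B/4$.

*Immediate error reduction.* An isolated spin has gain $1/2$. Labeling a tree node $v$ improves the estimate only if $U_v=1$. Even then it helps only at $v$, its copies and its ancestors, since every other tree spin equals 1 with conditional probability at most $1/2$. The gain is thus at most $2^{-l}(l+1)/4\le1/4$ at depth $l<d$, and at most $p_0(B+d)<1/2$ at a leaf. Again the isolated spins come first.

*Randomized uncertainty.* Call a step *quiet* if it labels an isolated spin, or a leaf spin that turns out to be 0. After $t\le B/d^2$ quiet steps, no tree marginal has increased, by the FKG inequality. By (5), the conditional mean of $Z_d$ is at least
$$\tfrac14-t\,p_0(1+d/2)\ge\tfrac15 .$$
So the leaf spins carry error at least $B/5$, while the internal nodes carry at most $d/4$. The next step fails to be quiet with probability at most $5d/(4B)+p_0$. All the steps are therefore quiet with probability $1-O(1/d)$, and the expected error is at least $B/6$. ∎

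## 7 The price of myopia

### 7.1 The exponent 2 is exact for the greedy scheme

**Theorem 3.** *There is $c>0$ such that, for infinitely many $k$, there are an Ising ferromagnet with finite couplings, in the standard setting, and a number $r\ge\max\{2\,\mathrm{OPT}_k,\ N/k^3\}$ with the following property. After $\lfloor ck^2/\log^{11}k\rfloor$ labels, the greedy scheme has error at least $c\,r\log k$.*

On the same instances, Theorem 1 gives error at most $r$ with $O(k^2\log^2k)$ labels.

*Proof.* We hide the internal nodes of the branching pattern behind gadgets whose spins are informative only in groups. The gadget is a noisy version of the tribes function [23]. Take $d$ large and put $s=\lfloor2^{d/3}\rfloor$.

*Step 1: gadgets.* Attach $sd$ *relays* to each internal node. They equal 0 if the node is 0. Otherwise each equals 1 independently with probability $1/s$. Attach $2d$ *readouts* to each relay. They all equal 1 if the relay is 1, and are independent fair bits otherwise.

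To inspect an internal node, label all its $2sd^2$ readouts. Declare it to be 1 if some relay has all its readouts equal to 1. Given $U$, this is wrong with probability at most
$$\max\{(1-1/s)^{sd},\ sd\,4^{-d}\}\le e^{-d}.$$
Leaves are inspected directly. Exploration now costs at most $k=2sd^2(2d^3+1)$ labels. By (6) and a union bound, it misses on average at most $2/d$ of the leaves equal to 1.

*Step 2: single spins reveal little about the leaves.* For a spin $V$, put $G(V)=\sum_{\text{leaves }u}I(U_u;V)$.

Suppose that $\mathbb P(V=1\mid\text{leaves})$ is always within $1/s$ of $1/2$, as it is for a readout. Bounding mutual information by the $\chi^2$ divergence gives
$$I(U_u;V)\le\frac{\mathrm{Cov}(U_u,V)^2}{\mathrm{Var}\,U_u\ \mathrm{Var}\,V}\le\frac{20p_0}{s^2},\qquad\text{so}\quad G(V)\le\frac5{s^2}.\tag{7}$$

For two leaves $u,v$, write $P_{11}=\mathbb P(U_u=U_v=1)$, and consider the four terms of $I(U_u;U_v)$. The two mixed terms are nonpositive, because the covariance is nonnegative. The term $(1,1)$ is at most $P_{11}\ln(1/p_0)$, and the term $(0,0)$ is at most $4P_{11}$. By (5),
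$$G(U_v)\le p_0(1+d/2)\big(\ln(1/p_0)+4\big)\le5/s^2 .$$

*Step 3: hiding nodes and relays.* Perturb the conditional probabilities 0 and 1 slightly. The model becomes an Ising ferromagnet on a tree, with finite couplings and fields.

Choose $\beta>1$ so that the positive solution of $\theta=\tanh\beta\theta$ satisfies $\theta\le1/s$. Replace each internal node and each relay by a block of $n$ spins $\tau_1,\dots,\tau_n=\pm1$, with Curie–Weiss weight $\exp[\beta(\sum\tau_a)^2/2n]$. Wherever the old $\pm1$ spin occurred in the Hamiltonian, substitute $\sum\tau_a/(n\theta)$. All interactions remain pairwise and ferromagnetic.

Under the Curie–Weiss weight alone, $\sum\tau_a/(n\theta)$ is bounded and converges in law to a fair sign [24]. The rest of the weight is a bounded continuous function of these variables. Hence, as $n\to\infty$, their joint law with the leaves and readouts converges to the law of the model before the substitution.

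Given all these variables, a block spin has the mean of its block, which tends to $\pm\theta$. So (7) holds for block spins in the limit.

Taking the perturbation small and then $n$ large, we obtain a ferromagnet on some number $M$ of spins with these properties:

- every spin $V$ has $G(V)\le5.5/s^2$;
- the sum of $e_u$ over the leaves exceeds $1/5$;
- exploration misses on average at most $3/d$ of the leaves equal to 1.

*Step 4: weights and decoys.* Choose a multiple $B$ of $s^2$ with $B\ge2Ms^2$. Replace each leaf by $B$ identical spins. Add $\lfloor s^2/d\rfloor$ independent *decoys*, each consisting of $10B/s^2$ identical fair spins.

A spin of an untouched decoy has gain $(10\ln2)B/s^2>6.9B/s^2$. A spin outside the decoys has gain at most $5.5B/s^2+M\ln2<6B/s^2$, and labels on decoys do not change this. So the first $\lfloor s^2/d\rfloor$ greedy labels all go to decoys, after which the error still exceeds $B/5$.

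For comparison, run the exploration and estimate a leaf as 1 only if it was seen to be 1. This gives
$$\mathrm{OPT}_k\le3B/d+M+5B/d<10B/d .$$
These strict inequalities persist when identical spins are tied by large finite couplings.

Put $r=20B/d$. Since $N\le2^{d+1}B$ and $k=\Theta(sd^5)$, we have $N/r\le k^3$ and $d=\Theta(\log k)$. Also $s^2/d=\Theta(k^2/\log^{11}k)$, which proves the theorem. ∎

### 7.2 Other efficient schemes

Could a scheme that plans ahead achieve nearly linear overhead? For the full class covered by Theorem 1, we give a conditional negative answer.

**Hypothesis.** Consider 100-uniform hypergraphs on $n$ vertices. No randomized polynomial-time algorithm does both of the following with probability at least $2/3$:

- accepts every hypergraph in which some $\lceil n^{0.37}\rceil$ vertices span at least $n^{0.403}$ edges;
- rejects a random hypergraph with independent edges and expected degree $n^{0.1}$.

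This is an instance of the hypergraph Dense versus Random conjecture [25]. The planted log-density, $0.403/0.37-1<0.09$, is below the ambient log-density $0.1$.

**Theorem 4.** *Assume the Hypothesis. Consider attractive models with one target of weight 1 that cannot be labeled, all other spins having weight 0. There is no randomized polynomial-time scheme that, given such a model and a $k$ with $\mathrm{OPT}_k\le0.01$, always achieves error at most $0.4$ with at most $k^{1.05}$ labels. This holds even for models whose posterior marginals can be approximated in randomized polynomial time.*

*Proof.* Put
$$a=100,\qquad D=n^{0.1},\qquad\rho=D^{-2/a},\qquad\eta=1/(4D),\qquad k=\lceil n^{0.37}\rceil .$$
With high probability, the random hypergraph has degrees at most $2D$, and each pair of vertices lies in at most two edges. Our test accepts at once if either property fails. Assume from now on that both hold.

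*The model.* The target $Y$ is a fair bit, and each vertex $v$ carries a spin $Z_v$ that can be labeled. Given $Y=0$, these spins have the law $P_0$ of independent Bernoulli$(\rho)$ variables. Given $Y=1$, their law is $P_1\propto e^{\eta F}P_0$, where $F$ counts the edges on which all spins equal 1. The joint log-weight is $\eta YF(Z)$ plus a linear function, so the model is attractive.

Under $P_1$ and any conditioning on other spins, $Z_v=1$ has probability in $[\rho,2\rho]$. The total influence of the other spins on $Z_v$ is $O(\rho)$. By path coupling [26], $P_1$ and its conditionals can be sampled approximately in polynomial time. The chain rule then approximates the likelihood of any set of labels, and hence all posterior marginals.

*A dense set gives $\mathrm{OPT}_k=o(1)$.* Label the dense set, and choose $\lceil n^{0.403}\rceil$ of its edges. Let $F'$ count those on which all spins equal 1, and let $\mu=E_0F'$. Then $\mu\eta^2=\Theta(n^{0.003})$ tends to infinity. Guess $Y=1$ if $F'>t:=\mu(1+\eta/6)$.

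An edge shares two or more vertices with $O(1)$ edges, and one vertex with $O(D)$ edges. Hence
$$\mathrm{Var}_0F'=O\big(\mu(1+D\rho^{a-1})\big)=O(\mu),$$
and Chebyshev's inequality gives $P_0(F'>t)\to0$.

By the FKG inequality, $P_1$ stochastically dominates the law proportional to $e^{\eta F'}P_0$. By the same inequality,
$$E_0e^{\eta F'}\ge\big(1+\rho^a(e^\eta-1)\big)^{\mu/\rho^a}\ge e^{\mu(\eta+\eta^2/3)}$$
for large $n$. Therefore $P_1(F'\le t)\le e^{\eta t}/E_0e^{\eta F'}\le e^{-\mu\eta^2/6}\to0$.

*A random hypergraph defeats every scheme with $Q=\lceil n^{0.39}\rceil$ labels.* For a fixed set of $Q$ vertices, the number of edges meeting it in at least two vertices is binomial with mean $O(Qn^{-0.51})$. A Chernoff bound and a union bound over at most $n^Q$ sets show that, with high probability, this number is at most $3Q$ for every set. Fix such a hypergraph and a deterministic scheme that never repeats a label.

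For an edge $e$, define
$$M_e=\prod_{u\in e}\begin{cases}Z_u&\text{if }u\text{ is already labeled},\\ \rho&\text{otherwise}.\end{cases}$$
As the labels arrive, $M_e$ is a nonnegative martingale under $P_0$.

Suppose that step $t$ labels $v$. Put $x_t=\rho^{-1}\sum_{e\ni v}M_e$, evaluated just before that step. Let $q_t$ be the probability under $P_1$ that $Z_v=1$, given the earlier labels.

Given all other spins, $Z_v=1$ has probability at most $\rho e^{\eta b}\le\rho(1+2\eta b)$, where $b\le2D$ counts the edges at $v$ whose other spins all equal 1. The conditional mean of $b$ is at most $2^ax_t$. Thus $0\le q_t-\rho=O(\rho\eta x_t)$. By the chain rule, the Kullback–Leibler divergence of the transcript under $P_0$ from that under $P_1$ is
$$O(\eta^2)\ E_0\sum_{t\le Q}\rho x_t^2.\tag{8}$$

Write $x_t=x_t'+x_t''$, where $x_t'$ collects the edges with no previously labeled vertex. Then
$$\rho\,x_t'^2\le\rho\,(2D\rho^{a-1})^2=4\rho^{a-1}.$$

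An edge contributes to $x_t''$ at most $a$ times, starting when its second vertex is chosen. At that moment $M_e\le\rho^{a-1}$. At most $3Q$ edges reach this stage, so optional stopping gives
$$E_0\sum_t\rho x_t''\le3aQ\rho^{a-1}.$$

We also need a uniform bound on $x_t''$. It is at most $\sum_{e\ni v}\rho^{\,z(e)}$, where $z(e)$ is the number of zeros of $Z$ in $e\setminus\{v\}$. This sum has at most $2D$ terms, each in $[0,1]$, and its mean is at most $2D(2\rho)^{a-1}=o(1)$. Each set $e\setminus\{v\}$ meets fewer than $a$ of the others, so the terms split into $a$ families, each consisting of independent terms. By Chernoff's bound, the sum is $O(\log n)$ for all $v$, except with probability $n^{-3}$.

Altogether, (8) is
$$O(\eta^2Q\rho^{a-1}\log n)=O(n^{-0.008}\log n).$$
By Pinsker's inequality, every scheme with $Q$ labels has error $1/2-o(1)$.

*The test.* Suppose that a scheme as in the theorem exists. Run it on simulated samples, cutting it off at its bounds on time and labels, and note that $k^{1.05}\le Q$. Accept if its empirical error is below $0.45$. This test contradicts the Hypothesis. ∎

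## 8 Conclusion

### 8.1 Discussion of the main results

For attractive binary models, a simple one-step rule controls the actual number of errors relative to the best adaptive plan. Up to logarithms, its label requirement is quadratic in the optimal budget in the worst case. It is linear for bounded treewidth when every spin can be labeled.

The result has three limitations. First, it concerns the spin-by-spin estimator and not the joint MAP estimator, although the benchmark includes both. Second, it counts labels and takes the pairwise marginals as given. These are easy to compute for bounded treewidth, whereas approximating the partition function of a ferromagnet with mixed fields is #BIS-hard [27]. Third, it bounds the remaining error. It is therefore informative when a small number of labels can remove a substantial fraction of that error, and it does not approximate a very small gain multiplicatively.

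### 8.2 What separates the heuristics

Theorems 1 and 2 address the question in [1] of how selection heuristics relate to error reduction. A valuable label may leave every estimate unchanged while showing where the errors are likely to be. Uncertainty sampling does not measure this effect on other spins. Immediate error reduction misses it because the Hamming error is piecewise linear in the marginals. Entropy is strictly concave and registers every change of a marginal. Attractiveness then ensures that whenever $k$ labels remove much of the error, some single label causes such changes.

### 8.3 Open problems

Under the Hypothesis, the best exponent attainable in polynomial time with access to marginals lies between $1.05$ and $2$. We do not know its value, or whether it exceeds 1 in the standard setting.

Our lower bounds use specially chosen fields. The overhead may be nearly linear on every graph when the fields come from symmetric noise acting on a symmetric ferromagnetic prior.

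Finally, Potts models with three or more states are not attractive in our sense, and extending Theorem 1 to them would require a substitute for Lemma 1.
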